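# Optimal single-copy estimation of spectral properties: trading copies, gates and mid-circuit measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

For an $n$-qubit state of dimension $d=2^n$, classical adaptivity lowers the single-copy sample complexity of estimating $\operatorname{Tr}(\rho^t)$ from $\Theta(d^{1-1/t})$ to $\Theta(d^{h/(h+1)})$, where $h=\lceil\log_2t\rceil$. We determine which devices can realize this saving. Suppose that each copy is measured by a circuit with $G$ two-qubit gates and $q$ mid-circuit measurements, under unrestricted classical control. For fixed $t$, small constant error, and $G$ at least a constant times $n^2$, we find the optimal number of copies within a factor $O(n)$. Up to this factor, it depends on the device only through $2^qG$.

With one layer of mid-circuit measurements, $O(n^2)$ gates per copy attain the adaptive optimum, in total time nearly linear in the number of copies. Without mid-circuit measurements, any asymptotic improvement on the nonadaptive rate requires exponentially large circuits.

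The same tradeoff holds for every fixed function of the sorted spectrum that is continuous in the supremum norm, such as the largest eigenvalue, at every constant accuracy outside an explicit sequence of thresholds. The role of $t$ is then played by the number of moments needed to determine the function to that accuracy.

## 1 Introduction

Many experiments can measure an unknown quantum state only one copy at a time. The quantities they seek, such as the purity, higher moments and leading eigenvalues, are often nonlinear functions of the spectrum. Without quantum memory, even the purity costs $\Theta(\sqrt d)$ copies at constant error [ACQ22, CCHL22]. The practical question is how large the exponent of $d$ must be for a given quantity on a given device.

For the moments $p_t(\rho)=\operatorname{Tr}(\rho^t)$, Li et al. obtained $O(d^{1-1/t})$ copies by counting collisions in one random basis [LCQ+26]. Liu showed that this is optimal without adaptivity, and that the adaptive optimum is $\Theta(d^{h/(h+1)})$ with $h=\lceil\log_2t\rceil$ [Liu26]. Adaptivity therefore helps for every $t\ge4$.

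Two things remain unclear. First, the adaptive protocol filters each copy through an operator built from exponentially many dense random vectors, and no small circuit for it is given. It is not known whether a device of polynomial size can benefit from adaptivity at all. Second, the lower bound uses one special family of spectra, mixed with a large amount of white noise. It does not give the complexity of other spectral quantities at a prescribed accuracy. We ask:

> *How many copies does it take to estimate a spectral property when the circuit measuring each copy has bounded size?*

### 1.1 Our results

A **$(G,q)$-protocol** processes each copy, together with fresh ancillas in $|0\rangle$, using at most $G$ arbitrary two-qubit gates and at most $q$ mid-circuit measurements of single qubits. It then measures all qubits. All measurements are in the computational basis. A classical controller of unlimited power chooses each operation from all previous outcomes, including those from the current copy. No quantum information passes between copies. We call the protocol **static** when $q=0$; a static protocol may still adapt freely from one copy to the next.

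For $t\ge2$, put $h=\lceil\log_2t\rceil$ and $k_j=j+\lceil t/2^j\rceil$, and define

$$
\mathsf T_t(D)=\min\Big\{d^{1-1/t},\ \min_{1\le j<h}\max\big\{d^{1-1/k_j},\ d\,D^{-1/(j+1)}\big\}\Big\}.\tag{1.1}
$$

**Theorem 1 (Copies, gates and mid-circuit measurements).** *Fix $t\ge2$ and $0<\epsilon<(2t)^{1-t}$. There are constants $c,C>0$ such that the following holds for all large $n$, all $G\ge Cn^2$ and all $q\ge0$. The least number $T^*$ of copies with which a $(G,q)$-protocol estimates $\operatorname{Tr}(\rho^t)$ to additive error $\epsilon$, with probability at least $2/3$ on every state, satisfies*

$$
c\,\mathsf T_t(nD)\le T^*\le C\,\mathsf T_t(D/n),\qquad D=2^qG.\tag{1.2}
$$

The two sides differ by a factor $O(n)$, and by a constant inside the flat parts of $\mathsf T_t$. Thus one mid-circuit measurement is worth a doubling of the circuit size. The function $\mathsf T_t$ equals the nonadaptive rate for $D\le d^{2/t}$ and the adaptive rate for $D\ge d^{h/(h+1)}$. Between them it descends in steps. For $D=d^\gamma$, the exponent of $d$ runs through the following values as $\gamma$ increases.

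| $t$ | successive exponents | breakpoints in $\gamma$ |
|---|---|---|
| 4 | $\frac34,\ \ 1-\frac\gamma2,\ \ \frac23$ | $\frac12,\ \frac23$ |
| 8 | $\frac78,\ \ 1-\frac\gamma2,\ \ \frac45,\ \ 1-\frac\gamma3,\ \ \frac34$ | $\frac14,\ \frac25,\ \frac35,\ \frac34$ |

For the fourth moment and polynomial-size circuits, $n/2-O(\log n)$ mid-circuit measurements give no asymptotic gain, while $\lceil2n/3\rceil$ give the full gain. The two ends of the tradeoff also differ in running time.

**Corollary 2 (Static and dynamic circuits).** *Fix $t\ge4$ and $\epsilon$ as in Theorem 1.*

1. *Circuits with $O(n^2)$ gates and one layer of mid-circuit measurements estimate $\operatorname{Tr}(\rho^t)$ from $O(d^{h/(h+1)})$ copies. The total time, including classical work on a random-access machine, is $d^{h/(h+1)}\operatorname{poly}(n)$.*
2. *For some constant $c>0$, a static protocol that uses $T\le cd^{1-1/t}$ copies applies $\Omega(d^2/(nT))$ gates in total on some run. In particular, one of its circuits has $\Omega(d^{2/t}/n)$ gates, and every static protocol has total cost, in copies plus gates, $\Omega(d^{1-1/t})$.*

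This is an unconditional exponential separation between the sizes of static and dynamic measurement circuits that reach the same sample complexity.

Moments turn out to be representative of a much larger class. Let

$$
\Delta=\Big\{\lambda_1\ge\lambda_2\ge\dots\ge0:\ \sum_a\lambda_a\le1\Big\},
$$

with the supremum norm. It contains the sorted spectra of states of all dimensions. Continuous functions on $\Delta$ include each fixed eigenvalue, the spectral gap, the sum of a fixed number of leading eigenvalues, and $\operatorname{Tr}(\rho^s)$ for real $s>1$. They do not include the von Neumann entropy. For continuous $F:\Delta\to\mathbb R$ and $t\ge1$, set

$$
\epsilon_t(F)=\tfrac12\max\big\{|F(\lambda)-F(\mu)|:\ p_k(\lambda)=p_k(\mu)\text{ for }2\le k\le t\big\},
$$

where $p_k(\lambda)=\sum_a\lambda_a^k$. This sequence is nonincreasing and tends to zero. No copies are needed when $\epsilon\ge\epsilon_1(F)$.

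**Theorem 3 (All continuous spectral properties).** *Fix a continuous $F:\Delta\to\mathbb R$, an integer $t\ge2$, and an accuracy $\epsilon_t(F)<\epsilon<\epsilon_{t-1}(F)$. Then the conclusion of Theorem 1 holds for estimating $F$ of the spectrum to error $\epsilon$. With arbitrary single-copy measurements, the sample complexity is $\Theta(d^{h/(h+1)})$ for adaptive protocols and $\Theta(d^{1-1/t})$ for nonadaptive ones.*

For every such task, polynomial-size dynamic circuits are therefore as good as arbitrary adaptive measurements. Polynomial-size static circuits are no better than nonadaptive measurements.

**Corollary 4 (Largest eigenvalue).** *For each small constant $\epsilon$, estimating the largest eigenvalue to additive error $\epsilon$ takes $d^{1-1/\Theta(\log(1/\epsilon))}$ copies with adaptive single-copy measurements. It takes $d^{1-\epsilon^{\Theta(1)}}$ copies with nonadaptive measurements or polynomial-size static circuits.*

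Our lower bound also applies to individual pairs of spectra, provided that some white noise is present.

**Theorem 5 (Testing two spectra).** *Fix $0<\alpha<1$ and two distinct sorted probability vectors $\lambda,\mu$ of finite length. Let $t$ be the least order with $p_t(\lambda)\ne p_t(\mu)$. Distinguishing $\alpha V\operatorname{diag}(\lambda)V^\dagger+(1-\alpha)I/d$ from the corresponding state for $\mu$, with an unknown unitary $V$, obeys all the bounds of Theorem 3 for this $t$.*

## 2 Overview of techniques

### 2.1 Upper bound: interfering observed strings

We replace dense filters by superpositions of a constant number of bit strings. Consider $t=4$. Apply the same random circuit to every copy, and read a basis string as three digits in base $Q\approx d^{1/3}$ followed by one label bit. The protocol uses four batches of about $d/Q$ copies.

The first two batches are measured in the computational basis. For each two-digit prefix, we keep one observed string $y$ with label 0 and one observed string $y'$ with label 1.

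In the third batch we measure the prefix mid-circuit, look up $y$ and $y'$, and test for $(|y\rangle+|y'\rangle)/\sqrt2$. For each one-digit prefix, we keep one vector that passed. In the fourth batch we measure the first digit and test the kept vector again.

A weighted count of the final passes has bounded variance and mean

$$
1+3p_2+\tfrac12p_2^2+2p_3+\tfrac12p_4+O(1/d).
$$

The lookup table has $d^{2/3}$ entries, but each copy needs only one of them. Each prefix bit left unmeasured doubles the part of the table that must be wired into the circuit. For general $t$, the batches are arranged in a tree.

### 2.2 Lower bound: how much a short program can align

We follow Liu in differentiating the law of the record along a path of spectra with matching moments. This reduces the problem to bounding $N_s$, the mean squared Hilbert–Schmidt norm of a product of $s$ matrix martingales. With $\tau=T/d$, Liu's halving argument gives $N_s\lesssim\tau N_{\lfloor s/2\rfloor}$.

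Our main new estimate is

$$
N_s\lesssim d\tau^s+\tau b
$$

whenever the measurements have descriptions of mean length $b$. The first term is the nonadaptive value. To prove the estimate, we enlarge the product to a family of statistics in which any factor may be replaced by a map associated with an available measurement. This family is closed under taking drifts, and each member has variance controlled by its own size. A union bound then costs only $b$. Halving $j$ times and applying the new estimate once produces the steps in (1.1).

### 2.3 Extension to arbitrary spectra

The argument of [Liu26] needs a weak signal in two places: to make the posterior log-concave, and to sum an infinite expansion. We remove both requirements by integrating by parts a fixed number of times. The remainder is a single long product of martingales, which halving makes negligible. Any constant amount of white noise then suffices, and continuity of $F$ absorbs that noise.

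## 3 Related works

The closest work is [Liu26]. From it we take the Gaussian ensembles, the smooth-path comparison, the stopped martingales, the coloring identity and the halving recursion. The idea of using earlier outcomes to double the accessible moment order is also Liu's. The sparse protocol, the description-length estimate and the finite expansion are new. Collision estimators are due to [ZZL20] for the third moment and [LCQ+26] for general order. The dependence on precision for the purity is studied in [LW26].

Lowe and Nayak showed that adaptivity does not help tomography when the measurements come from a limited set, and deduced bounds for small circuits by counting [LN22]. We use the same passage from circuits to finite sets. In our problem adaptivity does help, and the task is to find how its benefit grows with the set. Chen, Gong and Zhang ask about the computational cost of choosing adaptive measurements [CGZ24]. Limits of low-depth measurements appear in [DCY+26], and a hierarchy for feed-forward between single-qubit measurements appears in [TS26].

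Ye, Liu and Deng proved an $\Omega(\sqrt d)$ bound for testing two fixed spectra, even with joint measurements on fewer than $t$ copies [YLD25]. Theorem 5 gives the exact single-copy exponent in the presence of white noise. Estimating the whole spectrum in $\ell_1$ distance is a different problem, which needs $d^{2-o(1)}$ copies even with collective measurements [FOW26].

## 4 Open problems

Our hard states contain a small constant amount of white noise. We therefore do not prove Theorem 5 for $\alpha=1$, or Theorem 3 under a promise of exactly bounded rank. We also leave open the threshold accuracies $\epsilon=\epsilon_t(F)$, accuracies that vanish with $d$, and the factor $O(n)$ on the sloped parts of (1.2). Finally, our protocol is noiseless and holds some qubits during a classical lookup. Its tolerance to errors during this wait deserves study.

## 5 Preliminaries

Throughout, $d=2^n$ is sufficiently large. Constants $C$ may change from line to line. They depend on fixed parameters such as $t$, the accuracy and the spectra, but not on $d$, the state or the protocol. We write $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms.

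### 5.1 The tradeoff function

Put $m_j=\lceil t/2^j\rceil$, so that $k_j=j+m_j$. For $j<h$ we have $m_j\ge2$ and $m_j-1=\lfloor(t-1)/2^j\rfloor$. Also $t=k_0\ge k_1\ge\dots\ge k_{h-1}=h+1$. We allow $D=\infty$ in (1.1). For $A\ge1$, we have $\mathsf T_t(AD)\ge A^{-1/2}\mathsf T_t(D)$.

**Lemma 6.** *Let $b\in[1,\infty]$ and $\tau_*=\mathsf T_t(b)/d$. There is $0\le j<h$ such that $d\tau_*^{k_j}\le1$ and, unless $j=h-1$, also $b\tau_*^{j+2}\le1$.*

*Proof.* Take the largest $j\in\{1,\dots,h-1\}$ with $b^{-1/(j+1)}<\tau_*$, or $j=0$ if there is none. Then (1.1) forces $\tau_*\le d^{-1/k_j}$. If $j<h-1$, maximality gives $\tau_*\le b^{-1/(j+2)}$. ∎

### 5.2 Random circuits and concentration

**Lemma 7.** *For every fixed order $u_*$, there is a random circuit $U$ with $O(n^2)$ gates and the following property. Put $z(\phi)=d\langle\phi|U\rho U^\dagger|\phi\rangle$. For every state $\rho$, every $u\le u_*$ and all unit vectors $\phi_1,\dots,\phi_u$,*

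$$
\mathbb E\prod_{a=1}^uz(\phi_a)=\sum_{\sigma\in S_u}\prod_a\langle\phi_a|\phi_{\sigma(a)}\rangle\prod_{\gamma\text{ cycle of }\sigma}p_{|\gamma|}(\rho)+O(1/d).
$$

*Proof.* The Haar twirl of $\rho^{\otimes u}$ is its orthogonal projection onto the span of the permutation operators $V_\sigma$. Their Gram matrix is $d^u(I+O(1/d))$, and $\operatorname{Tr}(V_\sigma^\dagger\rho^{\otimes u})=\prod_\gamma p_{|\gamma|}\le1$. This gives the formula for Haar $U$.

For fixed $u_*$, random circuits with $O(n(n+\log(1/\delta)))$ gates reproduce the $u_*$-fold Haar twirl to within $\delta$ in diamond norm [BHH16]. Take $\delta=d^{-u_*-1}$. ∎

We use two standard martingale bounds. Ville's inequality says that a nonnegative supermartingale starting at 1 ever exceeds $e^x$ with probability at most $e^{-x}$. The second is the adapted matrix Chernoff bound, proved in this form in [Liu26, Section 5.3].

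**Lemma 8.** *Let $Z_1,\dots,Z_T$ be adapted $d\times d$ matrices with $0\preceq Z_i\preceq I$, whose conditional means given the past are at most $\beta I$. For $\kappa>T\beta$,*

$$
\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge\kappa\Big)\le d(eT\beta/\kappa)^\kappa.
$$

### 5.3 Vectors with matching moments

The next lemma is a form of the connectedness of Vandermonde varieties [Arn86, Kos89]. We give a direct proof.

**Lemma 9.** *Let $x,y\in[0,\infty)^r$ satisfy $p_k(x)=p_k(y)$ for $1\le k<t$. There is a Lipschitz path in $[0,\infty)^r$ from $x$ to a permutation of $y$ along which $p_1,\dots,p_{t-1}$ are constant.*

*Proof.* We use induction on $r$, the case $r=0$ being empty. If $x$ and $y$ share an entry, hold it fixed and apply the induction hypothesis to the other entries.

Otherwise sort both vectors increasingly. Let $I_a$ be the open interval between $x_a$ and $y_a$, with sign $\sigma_a=\operatorname{sign}(y_a-x_a)$. Intervals of opposite signs are disjoint, since $x_a<u<y_a$ and $y_{a'}<u<x_{a'}$ would give both $a<a'$ and $a'<a$.

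The nonzero step function $\sum_a\sigma_a\mathbf 1_{I_a}$ is orthogonal to all polynomials of degree at most $t-2$. It therefore changes sign at least $t-1$ times. After relabeling, we obtain disjoint intervals $I_1<\dots<I_t$ with alternating signs.

Let $R(u)=\prod_{a\le t}(u-x_a)$. Its sign on $I_a$ is $(-1)^{t-a}\sigma_a=:\sigma$, which does not depend on $a$. Put $s_0=\min_{a\le t}|R(y_a)|>0$. For $0<s<s_0$, the polynomial $R-\sigma s$ has a root in each $I_a$, and hence exactly one simple root in each.

These roots are monotone in $s$, extend continuously to $[0,s_0]$, and start at $x_1,\dots,x_t$. Only the constant coefficient of the polynomial changes, so Newton's identities show that their first $t-1$ power sums are constant. At $s=s_0$, one root is an entry of $y$, and we are in the first case. Monotone coordinates give finite length, so the path can be parametrized by arclength. ∎

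**Lemma 10.** *Let $\lambda,\mu\in\Delta$ satisfy $p_k(\lambda)=p_k(\mu)$ for $2\le k<t$. There are finitely supported $\lambda',\mu'\in\Delta$, arbitrarily close to $\lambda,\mu$, with $p_k(\lambda')=p_k(\mu')$ for $1\le k<t$ and $p_1(\lambda')<1$.*

*Proof.* Fix a small $\delta>0$ and a vector $x$ of $t-1$ distinct positive numbers with sum below $\delta$. Let $\lambda^N$ consist of the first $N$ entries of $(1-2\delta)\lambda$ and $N$ equal entries that bring the sum to $1-2\delta$. Define $\mu^N$ in the same way. Then $p_k(\lambda^N)-p_k(\mu^N)\to0$ for $1\le k<t$.

The map $(p_1,\dots,p_{t-1})$ has an invertible Jacobian at $x$, by the Vandermonde determinant. Hence for large $N$ there are $x^N\to x$ with

$$
p_k(x^N)=p_k(x)+p_k(\lambda^N)-p_k(\mu^N),\qquad1\le k<t.
$$

Sort the concatenations $(\lambda^N,x)$ and $(\mu^N,x^N)$. They lie within $O(\delta+1/N)$ of $\lambda$ and $\mu$. ∎

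### 5.4 Single-copy protocols and program length

All of a protocol's randomness is placed in an initial seed. We pad runs so that they use exactly $T$ copies. We write POVMs with finitely many outcomes; in general, sums become integrals.

A **library** is a countable set of POVMs with lengths $\ell(M)\ge0$ satisfying $\sum_Me^{-\ell(M)}\le1$. A protocol has **mean program length at most $b$** if, for each seed, its POVMs $M_1,\dots,M_T$ come from a library and satisfy $\sum_i\ell(M_i)\le bT$ on every run. The value $b=\infty$ imposes no restriction.

A nonadaptive protocol with $T\le d$ has $b=\log d$, since its schedule is a library with all lengths $\log d$.

**Lemma 11.** *Let $T\le d$. After changing the law of the record by at most $2d^{-2}$ in total variation for every input state, the following hold.*

1. *A $(G,q)$-protocol with $D=2^qG<d$ has mean program length $O(nD)$.*
2. *A static protocol with at most $G_{\rm tot}\le d^2$ gates on every run has mean program length $O(n(1+G_{\rm tot}/T))$.*

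*Proof.* Round each gate to a fixed $d^{-4}$-net of $U(4)$, which has $d^{O(1)}$ elements. A run contains at most $d^2$ gates, so a hybrid argument gives the stated error. Number the ancillas in order of first use. Then only $d^{O(1)}$ wire labels occur.

In the first case, the controller's strategy for one copy is a binary tree of depth at most $q$. Each node lists at most $G$ gates and a qubit to measure. There are $\exp(O(nD))$ such trees, and we give them equal lengths.

In the second case, there are $d^{O(g)}$ circuits with $g$ gates. We give each the length $Cn(g+1)$. ∎

## 6 Upper bounds

**Theorem 12.** *Fix $t\ge2$ and $\delta>0$. For $G\ge Cn^2$ and every $q$, a $(G,q)$-protocol estimates all of $p_2,\dots,p_t$ to error $\delta$, with joint probability at least $2/3$, from $O(\mathsf T_t(D/n))$ copies.*

Fix $0\le j<h$, put $k=k_j$, and let $Q$ be a power of two with $2^jQ^k\le d$. For each $2\le u\le t$, we construct a statistic that reveals $p_u$ and uses $O(d/Q)$ copies on average.

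### 6.1 The tree of batches

**Lemma 13.** *There is a rooted tree with $u$ internal nodes, each having one or two children, with the following properties.*

1. *Its height is at most $k$, and it has at most $2^j$ leaves.*
2. *Every node with more than one leaf below it has depth at most $j$.*
3. *The internal nodes have a cyclic order in which, for each consecutive pair, one node is an ancestor of the other.*

*Proof.* Define trees $\mathcal P(s,i)$ with $s$ internal nodes as follows. The tree $\mathcal P(0,i)$ is a leaf. The tree $\mathcal P(s,0)$ is a chain of $s$ nodes above a leaf. For $s,i\ge1$, the tree $\mathcal P(s,i)$ has a root with subtrees $\mathcal P(\lfloor s/2\rfloor,i-1)$ and $\mathcal P(\lfloor(s-1)/2\rfloor,i-1)$.

By induction, $\mathcal P(s,i)$ has height at most $i+\lfloor s/2^i\rfloor$, has at most $2^i$ leaves, and branches only at depths below $i$. List a chain from top to bottom. List any other tree by its left subtree, its root, and then its right subtree. Consecutive internal nodes in this list are related by ancestry.

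Finally, place a new root above $\mathcal P(u-1,j)$. It closes the list into a cycle, and the height is at most $1+j+(m_j-1)=k$. ∎

### 6.2 The estimator

Divide the qubits into $k$ digits of $\log_2Q$ qubits each, a label register of $j$ qubits, and the rest. Write $|y,e\rangle$ for the basis state with digit string $y$, label $e$, and zeros elsewhere. Give the leaves distinct labels. An *address* of a node at depth $i$ is a string of $i$ digits.

Draw $U$ from Lemma 7 once. Working upward from the leaves, assign a unit vector $v_{\nu,\pi}$ and a weight $W_{\nu,\pi}$ to each node $\nu$ and each of its addresses $\pi$. A leaf with label $e$ has vector $|\pi0\cdots0,e\rangle$ and weight 1. At an internal node $\nu$, proceed as follows.

1. For each address $\pi$ and digit $x$, let $\phi_{\pi x}$ be the normalized sum of the children's vectors at address $\pi x$. Let $W'_{\pi x}$ be the product of their weights.
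2. Take a Poisson number of fresh copies with mean $d/Q$. Apply $U$ to each, and measure the projectors onto the vectors $\phi_{\pi x}$ together with their complement. Let $N_{\pi x}$ count the outcome $\pi x$, and put $N_\pi=\sum_xN_{\pi x}$.
3. For each $\pi$, select $x$ with probability $N_{\pi x}/N_\pi$, or $x=0$ if $N_\pi=0$. Set $v_{\nu,\pi}=\phi_{\pi x}$ and $W_{\nu,\pi}=N_\pi W'_{\pi x}$.

The output $W$ is the weight of the root. Step 3 is the usual reweighting of importance resampling.

By induction,

$$
v_{\nu,\pi}=\sum_{e\text{ below }\nu}\beta_{\nu,e}|y_e,e\rangle,\tag{6.1}
$$

where each $y_e$ begins with $\pi$ and the coefficients $\beta_{\nu,e}>0$ depend only on the tree. The vectors $\phi_{\pi x}$ have the same form, with prefix $\pi x$, so they are orthonormal. Given $U$ and the earlier batches, the counts $N_{\pi x}$ are independent Poisson variables with means $z(\phi_{\pi x})/Q$.

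**Lemma 14.** *If the order $u_*$ in Lemma 7 is a large enough constant, then*

$$
\mathbb EW=a_up_u+R_u(p_2,\dots,p_{u-1})+O(1/d),\qquad\mathbb EW^2=O(1).
$$

*The constant $a_u>0$ and the polynomial $R_u$ depend only on the tree.*

*Proof.* For any function $\psi$ of a vector, step 3 gives

$$
\mathbb E\big[W_{\nu,\pi}\psi(v_{\nu,\pi})\mid U,\text{earlier batches}\big]=\frac1Q\sum_xz(\phi_{\pi x})W'_{\pi x}\psi(\phi_{\pi x}).
$$

Given $U$, disjoint subtrees are independent. Iterating from the root therefore yields

$$
\mathbb E[W\mid U]=\mathbb E_x\prod_{\nu\text{ internal}}z(\phi_\nu).
$$

Here each internal node receives an independent uniform digit. The string $y_e$ consists of the digits of the ancestors of $e$, padded with zeros, and $\phi_\nu$ is given by (6.1).

The inner products $\langle\phi_\nu|\phi_{\nu'}\rangle=\sum_e\beta_{\nu,e}\beta_{\nu',e}$ do not depend on the digits. They are nonnegative, and they are positive for nodes related by ancestry. Apply Lemma 7. Only $u$-cycles contribute to $p_u$, all with nonnegative coefficients, and Lemma 13 supplies one with a positive coefficient. This proves the formula for the mean.

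For the second moment, call a variable *tame* if each of its moments is bounded by a constant once $u_*$ is a large enough constant. Sums and products of two tame variables are tame. We show by induction that $z(v_{\nu,\pi})$ and $W_{\nu,\pi}$ are tame, uniformly in $\pi$. At the leaves this follows from Lemma 7.

At an internal node, $W'_{\pi x}$ is tame. So is $z(\phi_{\pi x})$, because $z((v+v')/\sqrt2)\le z(v)+z(v')$. The count $N_\pi$ is conditionally Poisson with mean $Q^{-1}\sum_xz(\phi_{\pi x})$, and is tame by Jensen's inequality.

Let $x^*$ be the selected digit. For nonnegative variables $\xi_x$ determined by $U$ and the earlier batches,

$$
\mathbb E\xi_{x^*}\le\mathbb E\xi_0+\mathbb E\sum_xN_{\pi x}\xi_x=\mathbb E\xi_0+\frac1Q\sum_x\mathbb E[z(\phi_{\pi x})\xi_x].
$$

Taking $\xi_x$ to be a power of $z(\phi_{\pi x})$ or of $W'_{\pi x}$ completes the induction. ∎

### 6.3 Circuits and running time

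If a node has one leaf below it, its vectors $\phi_{\pi x}$ are basis states. Its batch needs only $U$ and a computational-basis measurement. In particular, the protocol is nonadaptive when $j=0$.

Any other node has depth $i\le j$. After applying $U$, measure $\min\{q,(i+1)\log_2Q\}$ of the qubits holding the first $i+1$ digits. At most $\max\{1,Q^{j+1}/2^q\}$ addresses $\pi x$ are consistent with the result.

For each consistent address and each leaf label $e$ below the node, apply bit flips, controlled on that address and label, that erase the remaining digits of $y_e$. This takes $O(n)$ gates per address, using clean ancillas. Then apply a fixed constant-size rotation sending $\sum_e\beta_{\nu,e}|e\rangle$ to $|0\rangle$, and measure all qubits.

These operations preserve the address and send $\phi_{\pi x}$ to $|\pi x0\cdots0,0\rangle$. They therefore implement step 2, with at most

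$$
C_1\big(n^2+nQ^{j+1}/2^q\big)\tag{6.2}
$$

gates in total.

*Proof of Theorem 12.* Suppose $G\ge2C_1n^2$. Take the largest power of two $Q$ with $2^jQ^{k_j}\le d$ and, if $j\ge1$, with $Q^{j+1}\le D/(2C_1n)$. Then the circuits have at most $G$ gates. For the best $j$, we have $d/Q=O(\mathsf T_t(D/n))$.

For each $u$, average a large constant number of independent runs, with a fresh $U$ in each. By Lemma 14 and Chebyshev's inequality, all the means are estimated to any prescribed constant accuracy with joint probability $9/10$. Solving successively for $p_2,\dots,p_t$ is a fixed polynomial map, which amplifies errors by only a constant.

Abort if the number of copies exceeds ten times its mean. This gives a worst-case budget and adds at most $1/10$ to the failure probability. ∎

*Proof of Corollary 2(1).* Take $q=n$ and $j=h-1$. The circuits have $O(n^2)$ gates and one layer of mid-circuit measurements. The controller stores, in a search tree, only the addresses with $N_\pi>0$. All other addresses have digit 0 and weight 0. A vector $\phi_{\pi x}$ is recovered by following stored digits down the tree, which takes a constant number of lookups. The classical work is thus $\operatorname{poly}(n)$ per copy. Gates and random choices need only $O(n)$ bits of precision. ∎

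## 7 Lower bounds

### 7.1 Hard ensembles

Fix $r$ and $0<\alpha<1$, and put $\eta=(1-\alpha)/2$. Let $g=(g_1,\dots,g_r)$ be independent standard complex Gaussian vectors in $\mathbb C^d$, with expectation $\mathbb E_g$. For $\lambda\in[0,1]^r$ with $p_1(\lambda)=\alpha$, define

$$
\rho_\lambda(g)=\frac1d\Big[I+\sum_a\lambda_a\Big(g_ag_a^\dagger-\frac{\|g_a\|^2}dI\Big)\Big].
$$

Choose a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals 1 on $[0,1+\eta/2]$ and 0 on $[1+\eta,\infty)$. Put $\chi(g)=\prod_a\chi_0(\|g_a\|^2/d)$. The prior has density $\chi/\bar\chi$ relative to the Gaussian law, where $\bar\chi=\mathbb E_g\chi=1-e^{-\Omega(d)}$.

Whenever all $\|g_a\|^2\le(1+\eta)d$, the matrix $\rho_\lambda(g)$ is a state satisfying

$$
\rho\succeq\eta I/d.\tag{7.1}
$$

The Gram matrix $(g_a^\dagger g_{a'}/d)$ is $I+O(d^{-1/2})$ in probability. Hence the sorted spectrum of $\rho_\lambda(g)$ converges in probability to the sorted $\lambda$. Let $\mathbb P_\lambda$ be the law of the record when all copies come from one draw of this prior.

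**Theorem 15.** *Fix $t\ge2$ and $\lambda,\mu\in[0,1]^r$ with $p_1(\lambda)=\alpha$ and $p_k(\lambda)=p_k(\mu)$ for $1\le k<t$. Let $0<c\le1$ and $\log d\le b\le\infty$. Every single-copy protocol with mean program length at most $b$ and $T\le c\,\mathsf T_t(b)$ copies satisfies*

$$
\operatorname{TV}(\mathbb P_\lambda,\mathbb P_\mu)\le C(c+1/d),
$$

*where $C$ depends only on $t,\lambda,\mu$.*

It suffices to prove this for each seed. From now on the protocol is deterministic, and $\tau=T/d\le d^{-1/t}$.

### 7.2 Matrix martingales

In this subsection and the next, the input is a fixed state satisfying (7.1). Refine each POVM $M$ into rank-one effects $\omega_yP_y$, where the $P_y$ are projectors and $\sum_y\omega_yP_y=I$. Refinement can only increase total variation. Put

$$
X_y=P_y-I/d,\qquad f_y=d\operatorname{Tr}(P_y\rho)\ge\eta,\qquad\Lambda_M(Z)=\sum_y\omega_yX_yZX_y.
$$

The map $\Lambda_M$ is positive and self-adjoint for the trace pairing, and $\Lambda_M(I)=(1-1/d)I$. On positive matrices it therefore increases neither the norm nor the trace.

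Write $P_i,X_i,f_i$ for the values observed on copy $i$. With $\kappa=2t$, define

$$
\mathcal G_i=\Big\{\Big\|\sum_{i'\le i}P_{i'}\Big\|<\kappa\Big\},\qquad\widehat Y_i=X_i/f_i,\qquad Y_i=\mathbf 1_{\mathcal G_{i-1}}\widehat Y_i.
$$

Let $\mathbb E_{i-1}$ denote expectation given the first $i-1$ outcomes. For matrices $Z\succeq0$ and $Z'$ determined by those outcomes,

$$
\mathbb E_{i-1}Y_i=0,\qquad
\mathbb E_{i-1}[Y_iZY_i]\preceq\frac{\Lambda_{M_i}(Z)}{\eta d},\qquad
\mathbb E_{i-1}|\operatorname{Tr}(Z'Y_i)|^2\le\frac{\|Z'\|_{\rm HS}^2}{\eta d}.\tag{7.2}
$$

Indeed, outcome $y$ has probability $\omega_yf_y/d$, and $\sum_y\omega_yX_y=0$. For the last bound, replace $Z'$ by its traceless part $Z_0$ and use $|\operatorname{Tr}(Z_0P_y)|^2\le\operatorname{Tr}(Z_0^\dagger Z_0P_y)$.

We also have the deterministic bounds

$$
\|Y_i\|_1\le2/\eta,\qquad\Big\|\sum_{i\in J}Y_i\Big\|\le K:=(\kappa+1)/\eta\quad\text{for all }J\subseteq[T].\tag{7.3}
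$$

For the second, note that $\sum_i\mathbf 1_{\mathcal G_{i-1}}P_i$ has norm at most $\kappa+1$. Thus $\sum_{i\in J}Y_i$ is the traceless part of a positive matrix of norm at most $K$.

For disjoint deterministic sets $J_1,\dots,J_s\subseteq[T]$, put $B_a(i)=\sum_{i'\in J_a,\,i'\le i}Y_{i'}$. Define $N_0=d$ and

$$
N_s=\sup\mathbb E\|B_1(T)\cdots B_s(T)\|_{\rm HS}^2.
$$

The supremum is over these sets and over all states satisfying (7.1). It also covers earlier times, since the sets may be truncated. By (7.3), $N_{s+1}\le K^2N_s$.

### 7.3 Products under a bound on program length

**Proposition 16.** *For every fixed $s\ge1$,*

$$
N_s\le C\tau N_{\lfloor s/2\rfloor},\tag{7.4}
$$

$$
N_s\le C(d\tau^s+\tau b).\tag{7.5}
$$

*Proof.* Fix the state and the sets $J_a$. A *pattern* is a word $w=(w_1,\dots,w_s)$ whose letters are POVMs or a star $*$. Let $|w|$ be its number of stars. At time $i$, put $\Psi_a(Z)=B_a(i)ZB_a(i)$ if $w_a=*$, and $\Psi_a=\Lambda_{w_a}$ otherwise. Define

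$$
\Phi_w(i)=\operatorname{Tr}[\Psi_1\circ\cdots\circ\Psi_s(I)]\in[0,K^{2s}d].
$$

For the all-star pattern $\star$, this equals $\|B_1(i)\cdots B_s(i)\|_{\rm HS}^2$. Without stars it is at most $d$. With at least one star it starts at zero.

**One step.** Let $J(w)$ be the union of the sets $J_a$ at starred positions. The statistic $\Phi_w$ changes only at times $i\in J(w)$. For such a time, with $i\in J_a$, let $w[i]$ be the pattern obtained by replacing the star at position $a$ with $M_i$. This pattern is determined by the first $i-1$ outcomes.

At time $i-1$, put $B=B_a(i-1)$ and

$$
R_-=\Psi_{a-1}\circ\cdots\circ\Psi_1(I),\qquad R_+=\Psi_{a+1}\circ\cdots\circ\Psi_s(I).
$$

Both matrices are positive, with norm at most $K^{2s}$. By self-adjointness,

$$
\Phi_w(i-1)=\operatorname{Tr}(R_-BR_+B),\qquad\Phi_{w[i]}(i-1)=\operatorname{Tr}(R_-\Lambda_{M_i}(R_+)).
$$

The increment is $\Phi_w(i)-\Phi_w(i-1)=\xi+\zeta$, where

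$$
\xi=2\operatorname{Re}\operatorname{Tr}(Y_iR_+BR_-),\qquad\zeta=\operatorname{Tr}(R_-Y_iR_+Y_i)\ge0.
$$

By (7.3), both $|\xi|$ and $\zeta$ are bounded by constants. Moreover,

$$
\|R_+BR_-\|_{\rm HS}^2\le\|R_+\|\|R_-\|\,\|R_+^{1/2}BR_-^{1/2}\|_{\rm HS}^2\le C\Phi_w(i-1).
$$

Hence (7.2) gives

$$
\mathbb E_{i-1}\xi=0,\qquad\mathbb E_{i-1}\xi^2\le\frac Cd\Phi_w(i-1),\qquad\mathbb E_{i-1}\zeta\le\frac Cd\Phi_{w[i]}(i-1).\tag{7.6}
$$

In particular,

$$
\mathbb E\Phi_\star(T)\le\frac Cd\sum_{i\in J(\star)}\mathbb E\Phi_{\star[i]}(i-1).\tag{7.7}
$$

**Halving.** For $w=\star$, we have

$$
\Phi_{\star[i]}(i-1)\le K^{2s}\min\{\operatorname{Tr}R_-,\operatorname{Tr}R_+\}.
$$

The two traces are squared Hilbert–Schmidt norms of products of $a-1$ and $s-a$ factors. One of these numbers is at least $\lfloor s/2\rfloor$. Thus each summand in (7.7) is at most $CN_{\lfloor s/2\rfloor}$, which proves (7.4).

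**A simultaneous bound for all patterns.** Now let $b<\infty$, and consider patterns whose POVMs belong to the library. Let $\ell(w)$ be the sum of their lengths. Then $\sum_we^{-\ell(w)}\le2^s$.

Since the increments are bounded, $e^{\xi+\zeta}\le1+\xi+C(\xi^2+\zeta)$. By (7.6), there is a constant $C_0$ such that, whenever $|w|\ge1$,

$$
\exp\Big(\Phi_w(i)-\frac{C_0}d\sum_{i'\in J(w),\,i'\le i}\big[\Phi_w(i'-1)+\Phi_{w[i']}(i'-1)\big]\Big)
$$

is a supermartingale starting at 1. Apply Ville's inequality at level $e^{\ell(w)+b}$ and take a union bound over patterns. Outside an event of probability $2^se^{-b}\le2^s/d$, the maxima $\Phi_w^*=\max_i\Phi_w(i)$ satisfy

$$
\Phi_w^*\le\ell(w)+b+C_0\tau\Phi_w^*+\frac{C_0}d\sum_{i\in J(w)}\Phi_{w[i]}^*
$$

for all $w$ with $|w|\ge1$. Put $\beta=2C_0\tau$, which is at most $1/4$ for large $d$. Rearranging gives

$$
\Phi_w^*\le2(\ell(w)+b)+\frac\beta T\sum_{i\in J(w)}\Phi_{w[i]}^*.\tag{7.8}
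$$

We claim that, on the same event, every pattern obeys

$$
\Phi_w^*\le d\beta^{|w|}+4(\ell(w)+b).\tag{7.9}
$$

This holds when $|w|=0$. For the induction step, $w[i]$ has one star fewer and has length $\ell(w)+\ell(M_i)$. Since $\sum_i\ell(M_i)\le bT$, the last term of (7.8) is at most

$$
d\beta^{|w|}+4\beta(\ell(w)+2b)\le d\beta^{|w|}+2(\ell(w)+b).
$$

This proves (7.9). The bound holds for all patterns at once, so it applies to those that the protocol selects adaptively.

Finally, insert (7.9) into (7.7), and use $\Phi_w\le K^{2s}d$ on the exceptional event. We obtain

$$
N_s\le C\tau\big(d\beta^{s-1}+8b+2^sK^{2s}\big),
$$

which gives (7.5). ∎

For a time $i$, define

$$
A_{s,i}=\sum_{i_1,\dots,i_s\le i\text{ distinct}}Y_{i_1}\cdots Y_{i_s},\qquad A_{0,i}=I.
$$

Define $\widehat A_{s,i}$ in the same way from $\widehat Y$. The two agree on $\mathcal G_i$.

**Lemma 17.** *Under the assumptions of Theorem 15, the following hold for fixed $s$, with $s_*=2^{7t}$:*

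$$
\|A_{s,i}\|\le C,\qquad\mathbb E\|A_{s_*,i}\|\le Cd^{-3},\qquad\mathbb E|\operatorname{Tr}A_{s,T}|\le Cc\quad\text{if }s\ge t.
$$

*Proof.* Color the times independently and uniformly with $s$ colors, and let $J_1,\dots,J_s$ be the color classes. Each tuple of distinct times receives the colors $1,\dots,s$ in order with probability $s^{-s}$. Therefore

$$
A_{s,i}=s^s\,\mathbb E_{\rm colors}[B_1(i)\cdots B_s(i)].
$$

It follows that $\|A_{s,i}\|\le(sK)^s$ and $\mathbb E\|A_{s,i}\|_{\rm HS}^2\le CN_s$. Repeated use of (7.4) gives $N_{s_*}\le C\tau^{7t}d\le Cd^{-6}$. This proves the first two bounds.

By cyclicity of the trace,

$$
\operatorname{Tr}A_{s,i}-\operatorname{Tr}A_{s,i-1}=s\operatorname{Tr}(Y_iA_{s-1,i-1}).
$$

These are martingale differences. For $s\ge t$, (7.2) therefore gives

$$
\mathbb E|\operatorname{Tr}A_{s,T}|^2\le C\tau N_{s-1}\le C\tau N_{t-1}.
$$

Take $j$ from Lemma 6, and apply (7.4) $j$ times to obtain $\tau N_{t-1}\le C\tau^{j+1}N_{m_j-1}$. If $j<h-1$, then (7.5) yields

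$$
\tau N_{t-1}\le C\big(d\tau^{k_j}+b\tau^{j+2}\big)\le Cc^2.
$$

If $j=h-1$, then $m_j=2$ and $N_1\le C\tau d$, so $\tau N_{t-1}\le Cd\tau^{k_j}\le Cc^2$. ∎

### 7.4 A finite expansion of the posterior

We now draw the state from the prior. Lemma 17 holds conditionally on $g$, and hence under the joint law of $g$ and the record. All constants below are uniform over $\lambda\in[0,1]^r$ with $p_1(\lambda)=\alpha$.

For a fixed record, the matrices $X_i$ are fixed and $f_i=1+\sum_a\lambda_ag_a^\dagger X_ig_a$. Put $\mathcal L_i=\prod_{i'\le i}f_{i'}$. Let $\mathbb P_0$ be the law of the record on input $I/d$. Relative to $\mathbb P_0$, the first $i$ outcomes have density $\mathbb E_g[\chi\mathcal L_i]/\bar\chi$. The posterior expectation is

$$
\langle\psi\rangle_i=\mathbb E_g[\chi\mathcal L_i\psi]\big/\mathbb E_g[\chi\mathcal L_i].
$$

**Lemma 18.** *For $s_0\in\{0,1\}$, $a\le r$ and $i\le T$, on $\mathcal G_i$ we have*

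$$
\langle A_{s_0,i}\,g_ag_a^\dagger\rangle_i=\sum_{s=s_0}^{s_*-1}\lambda_a^{s-s_0}\langle A_{s,i}\rangle_i+\mathcal R_{s_0,a,i},
$$

*where $\mathbb E[\mathbf 1_{\mathcal G_i}\|\mathcal R_{s_0,a,i}\|_1]\le Cd^{-2}$.*

*Proof.* For a smooth, compactly supported scalar function $\psi$, Gaussian integration by parts gives

$$
\mathbb E_g[\psi\,g_ag_a^\dagger]=\mathbb E_g[\psi]\,I+\mathbb E_g[(\partial_{\bar g_a}\psi)\,g_a^\dagger].
$$

We have $\partial_{\bar g_a}f_{i'}=\lambda_aX_{i'}g_a$. Also $\partial_{\bar g_a}\chi=\chi_ag_a$, where $\chi_a$ is a bounded scalar function. It vanishes outside the support of $\chi$, and it vanishes when $\|g_a\|^2<(1+\eta/2)d$.

For distinct times $i_1,\dots,i_s\le i$, apply the identity to $\psi=\chi\mathcal L_i/(f_{i_1}\cdots f_{i_s})$. Multiply on the left by $X_{i_1}\cdots X_{i_s}$ and sum over all such tuples. Differentiating a remaining likelihood factor appends one new distinct time. After normalization, we obtain

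$$
\langle\widehat A_{s,i}g_ag_a^\dagger\rangle_i=\langle\widehat A_{s,i}\rangle_i+\lambda_a\langle\widehat A_{s+1,i}g_ag_a^\dagger\rangle_i+\mathcal E_s,\tag{7.10}
$$

where

$$
\mathcal E_s=\mathbb E_g[\chi_a\mathcal L_i\widehat A_{s,i}g_ag_a^\dagger]\big/\mathbb E_g[\chi\mathcal L_i].
$$

Averaging over the record cancels this denominator. On the support of $\chi$, we have $\int\mathcal L_i\,d\mathbb P_0=1$, $\|\widehat A_{s,i}\|\le(T/\eta)^s$ and $\|g_a\|^2\le2d$. Consequently,

$$
\mathbb E\|\mathcal E_s\|_1\le2d\,(T/\eta)^s\,\mathbb E_g|\chi_a|/\bar\chi=e^{-\Omega(d)}.
$$

Iterate (7.10) from $s_0$ to $s_*-1$, and restrict to $\mathcal G_i$, where the hats can be removed. Apart from the terms $\mathcal E_s$, the remainder is $\lambda_a^{s_*-s_0}\langle A_{s_*,i}g_ag_a^\dagger\rangle_i$. Its expected trace norm is at most $2d\,\mathbb E\|A_{s_*,i}\|\le Cd^{-2}$, by Lemma 17. ∎

**Lemma 19.** $\mathbb P_\lambda(\mathcal G_T^c)\le C/d$.

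*Proof.* Let $\mathcal B_i$ be the event that $\mathcal G_i$ holds and $\|\mathcal R_{0,a,i}\|>1$ for some $a$. This event depends only on the first $i$ outcomes. By Markov's inequality and $T\le d$, the union of these events has probability at most $C/d$.

On $\mathcal G_i\setminus\mathcal B_i$, Lemmas 17 and 18 give $\|\langle g_ag_a^\dagger\rangle_i\|\le C$. Hence $\langle\rho\rangle_i\preceq CI/d$.

Put $Z_i=\mathbf 1_{\mathcal G_{i-1}\setminus\mathcal B_{i-1}}P_i$. Its mean given the preceding record, with $g$ averaged out, is

$$
\mathbf 1_{\mathcal G_{i-1}\setminus\mathcal B_{i-1}}\sum_y\omega_y\operatorname{Tr}\big(P_y\langle\rho\rangle_{i-1}\big)P_y\preceq CI/d.
$$

Lemma 8 now gives

$$
\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge\kappa\Big)\le d(C\tau)^{2t}=O(1/d).
$$

The constant in the posterior bound depends on $\kappa$. This causes no circularity, because $\kappa=2t$ was chosen only from the exponent of $\tau$.

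If no $\mathcal B_i$ occurs and $\mathcal G_T$ fails, then $\sum_iZ_i$ contains every projector up to and including the first crossing of $\kappa$. Its norm is then at least $\kappa$. ∎

*Proof of Theorem 15.* Permuting $\mu$ does not change $\mathbb P_\mu$. By Lemma 9, we may therefore join $\lambda$ to $\mu$ by a Lipschitz path $\lambda(\theta)$, $0\le\theta\le1$, on which $p_1,\dots,p_{t-1}$ are constant. For almost every $\theta$,

$$
\sum_a\lambda_a'\lambda_a^{s-1}=0\qquad(1\le s<t).\tag{7.11}
$$

The density $\mathcal D_\theta=\mathbb E_g[\chi\mathcal L_T]/\bar\chi$ of the record is a polynomial in $\lambda(\theta)$, and

$$
\partial_\theta\mathcal D_\theta=\mathcal D_\theta\sum_a\lambda_a'\operatorname{Tr}\langle\widehat A_{1,T}\,g_ag_a^\dagger\rangle_T.
$$

On $\mathcal G_T$, apply Lemma 18 with $s_0=1$. The terms with $s<t$ cancel by (7.11). Conditional Jensen and Lemma 17 then give

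$$
\int_{\mathcal G_T}|\partial_\theta\mathcal D_\theta|\,d\mathbb P_0\le\|\lambda'\|_1\Big(\sum_{s=t}^{s_*-1}\mathbb E|\operatorname{Tr}A_{s,T}|+Cd^{-2}\Big)\le C(c+d^{-2}).
$$

The set of records $\mathcal G_T$ does not depend on $\theta$. Integrating over $\theta$ bounds its contribution to the total variation distance. Its complement contributes at most $C/d$, by Lemma 19 at the two endpoints. ∎

### 7.5 Completion of the main results

*Proof of Theorem 3.* The space $\Delta$ is compact, since $\lambda_a\le1/a$. Each $p_k$ with $k\ge2$ is continuous on it. These moments together determine $\lambda$, by successive use of $\lambda_1=\lim_kp_k^{1/k}$. Compactness therefore gives $\epsilon_t(F)\to0$.

For the upper bound, suppose $\epsilon>\epsilon_t(F)$. By compactness, there is $\delta>0$ such that any two spectra whose moments $p_2,\dots,p_t$ agree to within $2\delta$ have values of $F$ within $2\epsilon$. Estimate these moments to error $\delta$ using Theorem 12. Output the midpoint of the range of $F$ over the spectra consistent with the estimates. Taking $j=0$ in Section 6 gives the nonadaptive upper bound, and taking $j=h-1$ with $q=n$ gives the adaptive one.

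For the lower bound, suppose $\epsilon<\epsilon_{t-1}(F)$. Lemma 10 and continuity give finitely supported $\lambda,\mu$ that satisfy the assumptions of Theorem 15 and have $|F(\lambda)-F(\mu)|>2\epsilon$. The spectra in the two ensembles converge to $\lambda$ and $\mu$. Thresholding an $\epsilon$-accurate estimate at the midpoint therefore identifies the ensemble with probability $2/3-o(1)$. This requires

$$
\operatorname{TV}(\mathbb P_\lambda,\mathbb P_\mu)\ge1/3-o(1).
$$

By Theorem 15, we conclude that $T>c\,\mathsf T_t(b)$ for some constant $c>0$.

Take $b=\infty$ for arbitrary adaptive protocols and $b=\log d$ for nonadaptive ones. For a $(G,q)$-protocol with $D<d$, Lemma 11 allows $b=O(nD)$. If $D\ge d$, then $\mathsf T_t(nD)=\mathsf T_t(\infty)$, and the unrestricted bound applies. ∎

*Proof of Theorem 1 and Corollary 4.* We use the vectors of [Liu26],

$$
\lambda_a(\theta)=\frac{1+\cos(\theta+2\pi a/r)}r,\qquad0\le a<r,
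$$

at $\theta=0$ and $\theta=\pi/r$. Summing over $a$ removes every frequency not divisible by $r$. Thus the moments of order below $r$ agree, and the $r$th moments differ by $2(2r)^{1-r}$. With $r=t$, we get $\epsilon_{t-1}(p_t)\ge(2t)^{1-t}$. Since $\epsilon_t(p_t)=0$, Theorem 1 follows from Theorem 3.

Now let $F$ be the largest eigenvalue. The largest entries of the two vectors differ by $(1-\cos(\pi/r))/r\ge2/r^3$. Taking $r=t+1$ gives $\epsilon_t(F)\ge(t+1)^{-3}$.

Conversely, $\lambda_1^t\le p_t(\lambda)\le\lambda_1^{t-1}$, and $x-x^{t/(t-1)}\le1/t$ on $[0,1]$. Hence $\epsilon_t(F)\le1/(2t)$ for $t\ge2$. The order in Theorem 3 is therefore $t=\epsilon^{-\Theta(1)}$, which proves Corollary 4. Threshold values of $\epsilon$ are covered by monotonicity in the accuracy. ∎

*Proof of Corollary 2(2).* We may assume $G_{\rm tot}\le d^2$. The proof of Theorem 3 and Lemma 11 give $T>c\,\mathsf T_t(b)$ with $b=Cn(1+G_{\rm tot}/T)$. By (1.1),

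$$
\mathsf T_t(b)\ge\min\{d^{1-1/t},\ d/\sqrt b\}.
$$

If $T\le cd^{1-1/t}$, it follows that $b>c^2d^2/T^2$. Since $d^2/T^2\ge d^{2/t}$ grows faster than $n$, we obtain $G_{\rm tot}=\Omega(d^2/(nT))$. Dividing by $T$ gives the bound on the largest circuit. The bound on total cost follows because $d^2/(nT)\ge d^{1+1/t}/n$ in this range. ∎

*Proof of Theorem 5.* The $t$th moments of the two states tend to the distinct values $\alpha^tp_t(\lambda)$ and $\alpha^tp_t(\mu)$. Theorem 12 therefore gives the upper bounds.

For the lower bounds, apply Theorem 15 to $\alpha\lambda$ and $\alpha\mu$, padded to equal length. The Gram matrix estimate in Section 7.1 shows that every eigenvalue of $\rho_{\alpha\lambda}(g)$ is within a relative error $O(d^{-1/2})$, in probability, of the promised value $\alpha\lambda_a+(1-\alpha)/d$.

Replace the eigenvalues by the promised ones and keep the eigenvectors. The two states commute, and their spectra have $\chi^2$-divergence $O(1/d)$ in probability. For $T\le d^{1-1/t}$, their $T$-fold tensor powers therefore have trace distance $o(1)$ in probability. The same holds for $\mu$.

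A test for the promised states thus distinguishes the two ensembles with probability $2/3-o(1)$. The argument now concludes as in the proof of Theorem 3. ∎

## References

[ACQ22] D. Aharonov, J. Cotler, X.-L. Qi. Quantum algorithmic measurement. *Nature Communications* 13, 887, 2022.

[Arn86] V. I. Arnold. Hyperbolic polynomials and Vandermonde mappings. *Functional Analysis and Its Applications* 20, 1986.

[BHH16] F. G. S. L. Brandão, A. W. Harrow, M. Horodecki. Local random quantum circuits are approximate polynomial-designs. *Communications in Mathematical Physics* 346, 2016.

[CCHL22] S. Chen, J. Cotler, H.-Y. Huang, J. Li. Exponential separations between learning with and without quantum memory. FOCS 2021.

[CGZ24] S. Chen, W. Gong, Z. Zhang. Adaptivity can help exponentially for shadow tomography. arXiv:2412.19022.

[DCY+26] Z. Du, S. Cheng, H. Ye, J. Chen, X. Yuan, X. Ma. Complexity-driven transitions in quantum observation. arXiv:2606.09765.

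[FOW26] M. Fanizza, R. O'Donnell, C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

[Kos89] V. P. Kostov. On the geometric properties of Vandermonde's mapping and on the problem of moments. *Proceedings of the Royal Society of Edinburgh A* 112, 1989.

[LCQ+26] Z. Li, D. Chen, D. Qin, Y. Yang, Y. Zhou. Quantum nonlinear properties from a single measurement setting. arXiv:2605.09958.

[Liu26] Z. Liu. Optimal single-copy estimation of quantum state moments. arXiv:2609.37781.

[LN22] A. Lowe, A. Nayak. Lower bounds for learning quantum states with single-copy measurements. arXiv:2207.14438.

[LW26] J. Lee, C. Wadhwa. Optimal purity estimation with incoherent measurements. arXiv:2609.40248.

[TS26] H. Tebyanian, J. Sun. Exponential hierarchy of feed-forward rounds for single-qubit measurements. arXiv:2612.44697.

[YLD25] Q. Ye, Z. Liu, D.-L. Deng. Exponential advantage from one more replica in estimating nonlinear properties of quantum states. arXiv:2509.24000.

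[ZZL20] Y. Zhou, P. Zeng, Z. Liu. Single-copies estimation of entanglement negativity. *Physical Review Letters* 125, 200502, 2020.
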